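# Deep P-Spline and Spatial Adaptation: Penalization, Integration, and Knot Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep P-splines compose splines on equally spaced knots and put a quadratic difference penalty on each layer, so that the penalty may take over the choice of knots. We test this idea on the classical benchmark for knot placement, the estimation of a spatially inhomogeneous curve. The answer depends on whether the Gaussian random effects behind the penalty are maximized or integrated. Maximization fails. At every fixed depth, every width and every penalty order $r\ge2$, the penalized fit converges no faster than a linear smoother, even with oracle smoothing parameters. Integration succeeds. For every Besov ball with $\alpha>(1/p-1/2)_+$, the tempered posterior of the same network attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$, with no logarithmic factor. Two neurons per layer and a sufficiently large fixed depth and order are enough, and the result is uniform over all sufficiently fine knot grids. A prior on depth and order gives one procedure that is minimax on all these balls. Thus a bounded number of Gaussian processes, composed with one another, can be spatially adaptive, although a single one cannot.

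*Keywords:* Besov space; Deep Gaussian process; Difference penalty; Knot selection; Minimax rate; Variational EM

## 1 Introduction

P-splines replace knot selection by a rich equally spaced basis and a difference penalty (Eilers and Marx, 1996). Hung, Lin and Calhoun (2025) carried this idea to deep networks. Their deep P-spline (DPS) has one smoothing parameter per layer, tuned through a Gaussian random-effects model, and its stated purpose is to automate the selection of knots.

Knot selection matters most when a curve is smooth in some places and rough in others. For a fixed smoothing parameter, a one-layer P-spline is a linear smoother. On functions of bounded variation, linear smoothers have risk of order at least $n^{-1/2}$, whereas the minimax rate is $n^{-2/3}$. Such a gap occurs on every Besov ball with $p<2$ (Donoho and Johnstone, 1998). Gaussian process priors share this defect (Agapiou and Wang, 2024). The usual remedies give up the single quadratic penalty, in favour of total variation (Mammen and van de Geer, 1997) or locally varying smoothing parameters (Ruppert and Carroll, 2000).

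Depth suggests another remedy. An inner layer can stretch the axis where the curve is rough, and so move the knots of the next layer. Warping of this kind is a main motivation for deep Gaussian processes in spatial statistics and computer experiments (Sampson and Guttorp, 1992; Damianou and Lawrence, 2013; Sauer, Gramacy and Higdon, 2023). To our knowledge, it has not been proved to give spatially adaptive rates.

Table 1 lists the closest results. The theory of composed splines and Gaussian processes treats components of homogeneous smoothness. The Besov results for neural networks use ReLU networks whose size grows with $n$. Bagrow (2026) studies curvature penalties for spline networks and risk bounds that are uniform in the grid.

| Literature | Model | Function class | Rate |
|---|---|---|---|
| Horowitz and Mammen (2007) | Composed splines, penalized | Sobolev components | Minimax |
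| Finocchio and Schmidt-Hieber (2023); Castillo and Randrianarisoa (2025) | Deep Gaussian process | Hölder components | Near minimax |
| Agapiou and Wang (2024) | One Gaussian process | Inhomogeneous Besov | Suboptimal |
| Suzuki (2019); Lee and Lee (2022); Zhang and Wang (2023) | ReLU network of growing size | Besov | Near minimax |
| Theorem 2.2 | DPS, penalized | Besov, $p<2$ | Suboptimal |
| Theorem 4.1 | DPS of fixed size, integrated | Besov, $\alpha>(1/p-1/2)_+$ | Minimax |

*Table 1: Related results on compositions and spatial adaptation.*

We show that depth and integration are both needed, and that together they suffice. The main tool is a factorization theorem. It writes a Besov function as a sum of boundedly many functions of homogeneous smoothness, evaluated along a chain of smooth warps. The representation is stable under the random fluctuations of the warps.

Section 2 defines the model and shows that the penalized fit is not adaptive. Section 3 describes the integrated estimator. Section 4 gives its convergence rate, and Section 5 concludes. Proofs are in the appendices.

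## 2 The Model and the Difference Penalty

We observe $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$. The $X_i$ are uniform on $[0,1]$, the $\xi_i$ are $N(0,1)$, and all are independent. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and let $\mathrm{RSS}(f)=\sum_i\{Y_i-f(X_i)\}^2$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, on the number of knots, or on the choice of $f_0$ within its class.

### 2.1 Networks and Function Classes

Fix an integer $r\ge2$ and put $\beta=r-1/2$. Let $\mathcal S_K$ be the splines of degree $r$ on $[-1,1]$ with knots at the multiples of $1/K$. A network of depth $L$ and widths $m_0=1,m_1,\dots,m_L=1$ is given by

$$h^{(0)}=x,\qquad h^{(\ell)}_j=\sum_{i=1}^{m_{\ell-1}}\varphi^{(\ell)}_{ji}\big(h^{(\ell-1)}_i\big),\qquad f=h^{(L)},\tag{1}$$

with *edges* $\varphi^{(\ell)}_{ji}\in\mathcal S_K$. These are the spline layers of DPS, with identity activations between them. The network is *admissible* if every hidden neuron maps $[0,1]$ into the knot range $[-1,1]$.

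For $\varphi$ in the Sobolev space $H^r[-1,1]$, set

$$\|\varphi\|^2=\sum_{u<r}\varphi^{(u)}(0)^2+\int_{-1}^1(\varphi^{(r)})^2 .\tag{2}$$

This norm is equivalent to $\|\varphi\|_\infty+\|\varphi^{(r)}\|_2$. For a spline with B-spline coefficients $\mathbf w$, the integral is exactly the $r$th-order difference penalty $K^{2r-1}\|\mathbf D_r\mathbf w\|^2$.

The first sum in (2) is absent from the original DPS objective. Without it, any spline can be computed at arbitrarily small penalty when $L\ge2$: shrink it in the first layer and restore it with linear edges. Horowitz and Mammen (2007) noted this scaling problem.

For $0<p\le\infty$, put

$$\delta=(1/p-1/2)_+,\qquad \alpha'=\alpha-\delta,$$

and assume $\alpha'>0$. Let $\mathcal B(\alpha,p)$ be a ball of fixed radius in $B^\alpha_{p,\infty}[0,1]$. Such balls contain balls of every $B^\alpha_{p,q}$, and $p>2$ reduces to $p=2$ by embedding.

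For $p\le2$ we use the wavelet characterization (Triebel, 2006). Take compactly supported wavelets of sufficient smoothness, at least $C^r$, and count the scaling functions in level $0$. Then every $f\in\mathcal B(\alpha,p)$ has an expansion

$$f=\sum_{j\ge0}\sum_k\theta_{jk}\psi_{jk},\qquad \sum_k|\theta_{jk}|^p\lesssim2^{-jp\alpha'}.\tag{3}$$

Conversely, a small constant multiple of $2^{-j\alpha'}\psi_{jk}$ lies in the ball.

### 2.2 The Difference Penalty Does Not Place Knots

Let $R_\ell^2=\sum_{j,i}\|\varphi^{(\ell)}_{ji}\|^2$. The penalized DPS estimator $\hat f_\lambda$ minimizes

$$\mathrm{RSS}(f)+\sum_{\ell=1}^L\lambda_\ell R_\ell^2\tag{4}$$

over admissible networks. For $f$ on $[0,1]$, write $[f]=\|f'\|_2+\|f^{(r)}\|_2$ and $\operatorname{osc}f=\max f-\min f$.

**Theorem 2.1.** *There is $c=c(r,L)>0$ with the following property. Let $f$ be an admissible network, and let $v\in\mathcal S_K$ satisfy $\|v\|\le c[f]$ and $\sup_{[0,1]}|v|\le c\operatorname{osc}f$. Then $v$ is computed on $[0,1]$ by an admissible network with the same widths, in which no $R_\ell$ is larger than for $f$.*

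The proof is in Appendix A. A budget that pays for one sharp feature therefore also pays for comparable total roughness spread over the whole interval. The estimator spends that budget on noise.

**Theorem 2.2.** *Fix $p<2$, $L\ge1$ and $r\ge2$. There is $c>0$ such that, for every large $n$, some $f_0\in\mathcal B(\alpha,p)$ has the following property. For every $K\ge n$ and all widths, with probability at least $3/4$, every minimizer of (4) satisfies*

$$\|\hat f_\lambda-f_0\|_n^2\ge c\,n^{-2\alpha'/(2\alpha'+1)}\qquad\text{simultaneously for all }\lambda\in(0,\infty)^L.$$

The proof is in Appendix B. The right side is the minimax rate among linear estimators. Because the bound is simultaneous in $\lambda$, no tuning rule can improve it, whether ECM, generalized cross-validation or an oracle.

## 3 Tuning by Integration

The penalty in (4) corresponds to a random-effects model. Draw independent layer scales with $P(\sigma_\ell=2^j)\propto2^{-|j|}$ for $j\in\mathbb Z$. Given the scales, draw the edges of layer $\ell$ independently from the Gaussian density on $\mathcal S_K$ proportional to $\exp\{-\|\varphi\|^2/(2\sigma_\ell^2)\}$. Let $\Pi$ be this joint law conditioned on admissibility. For fixed scales, the posterior mode minimizes (4).

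Instead of the mode, consider the criterion

$$\mathcal L(Q)=\tfrac14\int\mathrm{RSS}(f)\,dQ+\mathrm{KL}(Q\,\|\,\Pi).\tag{5}$$

Call a distribution $Q$ *factorized* if it fixes the scales and makes the edges independent. Let $\mathcal Q$ be any family that contains the factorized distributions. Let $\hat Q$ be a measurable choice with $\mathcal L(\hat Q)\le\inf_{\mathcal Q}\mathcal L+1$. Two cases are of interest.

- If $\mathcal Q$ contains all distributions, the minimizer is the *tempered posterior*. This is the posterior computed with error variance $2$ in place of $1$.
- If $\mathcal Q$ is the factorized family, (5) is the corresponding *variational EM* objective. It estimates the variance components, as ECM does, but keeps a distribution for each edge.

Let $D(f,f_0)$ denote either $\|f-f_0\|_n^2$ or $\int_0^1\min\{1,(f-f_0)^2\}$.

**Theorem 3.1.** *For every $Q\in\mathcal Q$ that does not depend on the data,*

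$$E\int D(f,f_0)\,d\hat Q\le\frac9n\Big\{\frac n4\int\|f-f_0\|_2^2\,dQ+\mathrm{KL}(Q\,\|\,\Pi)+1\Big\}.$$

This is a standard inequality (Zhang, 2006; Alquier and Ridgway, 2020). Appendix C gives the short proof.

## 4 A Convergence Theorem of Integrated DPS

### 4.1 Convergence Rates over Besov Classes

Fix any number

$$\Gamma>\max\{1,\ \alpha+\delta,\ 2\delta/\alpha'\},\qquad\text{and put }k=\lceil\Gamma\rceil+1.\tag{6}$$

**Theorem 4.1.** *Consider either of the following models.*

*(a) The network (1), with fixed depth $L\ge2k+2$, fixed hidden widths at least $2$, and $r\ge2\Gamma+2$.*

*(b) The chain $h_0=x$, $h_j=\chi_j(h_{j-1})$, $f=\sum_{j=0}^ku_j(h_j)$, with one scale for the edges $\chi_j$, one scale for the edges $u_j$, and $r\ge\Gamma+1/2$.*

*Then, for all large $n$ and all $K\ge n^2$,*

$$\sup_{f_0\in\mathcal B(\alpha,p)}E\int D(f,f_0)\,d\hat Q\lesssim n^{-2\alpha/(2\alpha+1)}.$$

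The proof is in Appendix E. The rate is minimax, already on the Hölder ball contained in $\mathcal B(\alpha,p)$. By Jensen's inequality, the mean of $\hat Q$ attains it in empirical norm. For bounded $f_0$, the mean of the clipped network attains it in $L^2$.

The theorem covers curves with jumps. For bounded variation, take $\alpha=p=1$ and $\Gamma=5/2$. Model (b) then attains $n^{-2/3}$ with cubic splines, third differences and four hidden neurons. For $\alpha\ge1$, curves that are $C^\alpha$ apart from finitely many jumps belong to $B^\alpha_{1/\alpha,\infty}$, and are estimated at the rate of globally smooth curves.

**Corollary 4.2.** *(i) Use (1) with width two and a prior that gives positive mass to every pair $(L,r)$ with $L,r\ge2$. The tempered posterior then satisfies the bound of Theorem 4.1 for every $(\alpha,p)$ with $\alpha>(1/p-1/2)_+$.*

*(ii) If $L=1$ and $p<2$, then under any prior on the scale, the tempered posterior satisfies*

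$$\sup_{f_0\in\mathcal B(\alpha,p)}E\int\|f-f_0\|_n^2\,d\hat Q\gtrsim n^{-2\alpha'/(2\alpha'+1)}\qquad(K\ge n).$$

*Proof.* In (i), fixing a suitable pair $(L,r)$ adds a constant to the divergence in Theorem 3.1. In (ii), the posterior given the scale has mean $\hat f_\lambda$ for some $\lambda$. Apply Jensen's inequality and Theorem 2.2. ∎

For the same network and the same Gaussian law, the mode and the tempered posterior therefore converge at different polynomial rates.

### 4.2 How Depth Overcomes Spatial Inhomogeneity

Placing knots by a change of variable is a classical idea (de Boor, 1973). Here the changes of variable must themselves have homogeneous smoothness, and they are known only up to random errors. The next theorem meets both requirements. It is stated on $[0,N]$, where $N$ will be the effective number of knots.

**Theorem 4.3.** *Let $r\ge\Gamma+1/2$, let $N\ge2$ be a power of two, and put $F(y)=N^\alpha f_0(y/N)$ for $f_0\in\mathcal B(\alpha,p)$. There are $C^r$ functions $H_1,\dots,H_k,U_0,\dots,U_k$ on $\mathbb R$, and finite families $\mathcal I_1,\dots,\mathcal I_k$ of intervals $I$ with tolerances $\tau_I$, such that the following hold.*

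*(i) $|H_j(v)|\lesssim|v|+N$, $\ |H_j^{(r)}|\lesssim1$, $\ \|U_j\|_\infty\lesssim N^\Gamma$, and $\int(U_j^{(r)})^2\lesssim N$.*

*(ii) $|I|\ge1$, $\ N^{-\Gamma/2}\lesssim\tau_I\le1$, and $\sum_{I\in\mathcal I_j}|I|\,\tau_I^{-1/\beta}\lesssim N$.*

*(iii) There is a function $\mathcal E$ with $\int\mathcal E^2\lesssim N$ such that, for almost every $y\in[0,N]$,*

$$\Big|\sum_{j=0}^kU_j(v_j)-F(y)\Big|\le\mathcal E(y).$$

*This holds for every sequence $v_0=y,v_1,\dots,v_k$ whose errors $e_j=v_j-H_j(v_{j-1})$ satisfy $|e_j|\le1$, and $|e_j|\le\tau_I$ whenever $v_{j-1}\in I\in\mathcal I_j$.*

The proof is in Appendix D. Part (i) controls the penalty of each component. Part (ii) controls the prior probability of meeting the tolerances. Each wavelet coefficient receives a budget, which it spends on magnifying its own neighbourhood until it is wide enough to be fitted.

This also explains the contrast with Theorem 2.2. The penalty lets inner layers amplify noise as cheaply as they move knots. Criterion (5) additionally charges for the precision with which each edge must be known, and knot placement needs high precision only on short intervals.

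## 5 Conclusion and Future Works

The difference penalty of a deep P-spline does not select knots when it is minimized. When its random effects are integrated, a network of fixed size does so at the exact minimax rate. The same proof covers additive models with one network per covariate, since the divergences in Theorem 3.1 add.

Several questions remain. We have not treated the untempered posterior, general multivariate Besov classes, or the cost of minimizing (5). The conditions on depth and order are sufficient but not claimed to be sharp. It would be useful to know the smallest depth that is minimax for a given $(\alpha,p)$.

## Appendix A: Proof of Theorem 2.1

We first show that, for splines $\varphi$ and piecewise polynomial $C^{r-1}$ maps $h:[0,1]\to[-1,1]$,

$$[\varphi\circ h]\lesssim\|\varphi\|\,[h].\tag{7}$$

This is a form of the composition inequality of Bourdaud (1991). The Gagliardo–Nirenberg inequalities, applied to $h-h(0)$, give

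$$\|h^{(u)}\|_{2r/u}\lesssim[h]^{u/r}\quad(1\le u\le r),\qquad\|h'\|_\infty^{2r-1}\lesssim[h]^2.$$

The derivative $(\varphi\circ h)^{(r)}$ is a sum of terms $\varphi^{(j)}(h)\prod_{i\le j}h^{(u_i)}$ with $\sum_iu_i=r$. For $j<r$ we have $\|\varphi^{(j)}\|_\infty\lesssim\|\varphi\|$, and Hölder's inequality bounds the product by $C[h]$ in $L^2$.

For $j=r$, let $\Phi(t)=\int_{-1}^t(\varphi^{(r)})^2\le\|\varphi\|^2$. Integration by parts gives

$$\int\varphi^{(r)}(h)^2(h')^{2r}=\int(\Phi\circ h)'(h')^{2r-1}\lesssim\|\varphi\|^2\big(\|h'\|_\infty^{2r-1}+\|h'\|_{2r}^{2r-2}\|h''\|_r\big)\lesssim\|\varphi\|^2[h]^2.$$

The bound for the first derivative is immediate, so (7) holds. Also $\operatorname{osc}(\varphi\circ h)\lesssim\|\varphi\|\operatorname{osc}h$.

By Cauchy–Schwarz, layer $\ell$ multiplies each of $(\sum_j[h_j]^2)^{1/2}$ and $(\sum_j\operatorname{osc}^2h_j)^{1/2}$ by at most $CR_\ell$, where $C$ does not depend on the widths. With $T_\ell=\prod_{i>\ell}R_i$, admissibility gives

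$$[f]\le C'T_0,\qquad\operatorname{osc}f\le C'\sqrt{m_\ell}\,T_\ell\quad(1\le\ell<L).$$

Take $c=1/C'$. If $T_0=0$, then $v=0$ and there is nothing to prove. Otherwise, let every first-layer edge be $v/(\sqrt{m_1}\,T_1)$. For $\ell\ge2$, let every edge of layer $\ell$ be $t\mapsto R_\ell t/\sqrt{m_\ell m_{\ell-1}}$.

Each neuron of layer $\ell$ then equals $v/(\sqrt{m_\ell}\,T_\ell)$, so the network is admissible and computes $v$. Its first layer has norm $\|v\|/T_1\le R_1$, and its other layers have norm $R_\ell$. ∎

## Appendix B: Proof of Theorem 2.2

Let $\epsilon\le1$ be a small constant, chosen last. Let $w=2^{-j}$ be the largest dyadic number with $w^{2\alpha'+1}\le\epsilon/n$. Take $f_0=\rho\,\psi_{jk}\in\mathcal B(\alpha,p)$, supported in $[0,1]$, with $\rho=c_0w^{\alpha'}$ and $c_0\le1$. Then $nw\rho^2\le\epsilon$, and $nw$ grows like a power of $n$.

**Three events.** For large $n$, the following hold together with probability at least $3/4$.

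1. We have $\rho/2\le\|f_0\|_n\le2\rho$ and $\|\xi\|_n\le2$. Every interval $I\subset[0,1]$ of length at least $w$ contains between $n|I|/2$ and $2n|I|$ design points. These facts follow from the Chebyshev and Chernoff inequalities.

2. For all $f\in H^r[0,1]$,
$$|\langle\xi,f\rangle_n|\le Cn^{-1/2}\|f\|_n^{1-1/(2r)}(\|f\|_n+[f])^{1/(2r)}.$$
For a suitable $C$, this has probability at least $0.9$, by Lemma 8.4 of van de Geer (2000) and the entropy bound $O(\eta^{-1/r})$ for Sobolev balls.

3. For each dyadic $m\in[w^{-1/2},n/(r+1)]$, choose B-splines $B_1,\dots,B_m\in\mathcal S_K$ with knot spacing $\lfloor K/(m(r+1))\rfloor/K$ and non-overlapping supports in $[0,1]$. For all these $m$,
$$\sum_i|\langle\xi,B_i\rangle_n|\ge c_1\sqrt{m/n}.$$

To verify event 3, note that $n\langle\xi,B_i\rangle_n$ has second moment $\asymp n/m$ and fourth moment $\lesssim(n/m)^2$. Hence $Z=n\sum_i|\langle\xi,B_i\rangle_n|$ has mean $\gtrsim\sqrt{nm}$. The Efron–Stein inequality gives $\operatorname{Var}Z\lesssim n$. The failure probability for a given $m$ is thus $O(1/m)$, and the sum over dyadic $m\ge w^{-1/2}$ tends to zero.

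Work on these events, and suppose that a minimizer $\hat f$ satisfies $\|\hat f-f_0\|_n\le\rho/4$. We derive a contradiction.

**The fit is rough.** We have $\|\hat f\|_n\le3\rho$. The support of $f_0$ contains $O(nw)$ design points, so $|\hat f(x_0)|\gtrsim\rho/\sqrt w$ at one of them. Since $|\hat f|\le3\rho$ at some design point, $\operatorname{osc}\hat f\gtrsim\rho/\sqrt w$.

Take an interval of length $A_0w$ containing $x_0$, with $A_0\ge2r$, and divide it into $2r$ equal pieces. Each piece contains a design point at which $|\hat f|\lesssim\rho/\sqrt{A_0w}$. Interpolating at these points in alternate pieces gives

$$|\hat f(x_0)|\lesssim\rho/\sqrt{A_0w}+(A_0w)^{r-1/2}\|\hat f^{(r)}\|_2.$$

For a large constant $A_0$, this yields $[\hat f]\gtrsim\rho w^{-r}$. Put $J=\min\{([\hat f]/\rho)^{1/r},n\}$, so that $J\gtrsim1/w$. It follows that

$$\rho^2\lesssim\sqrt\epsilon\,\rho\sqrt{J/n}.\tag{8}$$

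**A spline that fits noise does better.** Define

$$\operatorname{gain}(f)=\{\mathrm{RSS}(0)-\mathrm{RSS}(f)\}/n=2\langle\xi,f\rangle_n+2\langle f_0,f\rangle_n-\|f\|_n^2.$$

Events 1 and 2, together with (8), give $\operatorname{gain}(\hat f)\le C_2\rho\sqrt{J/n}$, where $C_2$ does not depend on $\epsilon$.

For a constant $A\ge r+1$, choose a dyadic $m\in[J/(2A),J/A]$. For large $n$ it lies in the range of event 3. Put

$$v=a\sum_i\operatorname{sign}\big(\langle\xi,B_i\rangle_n\big)B_i,\qquad a=c_2A^r\rho.$$

Then $\|v\|\lesssim am^r\le c_2[\hat f]$ and $\|v\|_\infty\le a=o(\operatorname{osc}\hat f)$. For a small $c_2$ independent of $A$, Theorem 2.1 realizes $v$ with no larger penalty. Therefore $\operatorname{gain}(v)\le\operatorname{gain}(\hat f)$.

On the other hand,

$$\operatorname{gain}(v)\ge c_1c_2A^{r-1/2}\rho\sqrt{J/n}-4a\rho-a^2.$$

Choose $A$ so that $c_1c_2A^{r-1/2}\ge2C_2$. By (8), we can then choose $\epsilon$ so that $4a\rho+a^2<C_2\rho\sqrt{J/n}$. This gives $\operatorname{gain}(v)>\operatorname{gain}(\hat f)$, a contradiction.

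Hence $\|\hat f-f_0\|_n>\rho/4$, and $\rho^2\asymp n^{-2\alpha'/(2\alpha'+1)}$. None of the three events involves $\lambda$ or the widths. ∎

## Appendix C: Proof of Theorem 3.1

Let $Z(f)=\{\mathrm{RSS}(f)-\mathrm{RSS}(f_0)\}/4$. For fixed $f$, a Gaussian integral gives

$$E(e^{-Z(f)}\mid X)=\exp(-n\|f-f_0\|_n^2/8).$$

Since $1-e^{-u/8}\ge\min(1,u)/9$ for $u\ge0$, both choices of $D$ satisfy $E\exp\{nD(f,f_0)/9-Z(f)\}\le1$. The Donsker–Varadhan inequality and Jensen's inequality give

$$\frac n9E\int D\,d\hat Q\le E\Big\{\int Z\,d\hat Q+\mathrm{KL}(\hat Q\,\|\,\Pi)\Big\}.$$

By the definition of $\hat Q$, we may replace $\hat Q$ by $Q$ on the right at a cost of $1$. Finally, $EZ(f)=n\|f-f_0\|_2^2/4$. ∎

## Appendix D: Proof of Theorem 4.3

We may assume $p\le2$, so that $2/p=1+2\delta$.

**Step 1: Budgets.** Rescale (3) and keep the wavelets whose supports meet $[0,N]$. This gives $F=\sum_\nu c_\nu\psi_\nu$ on $[0,N]$. Each $\psi_\nu$ has a frequency $s_\nu=2^i\ge1/N$, and

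$$|\psi_\nu^{(u)}|\lesssim s_\nu^{u+1/2}\quad(u\le r),\qquad\sum_{\nu:\,s_\nu=s}|c_\nu|^p\lesssim Ns^{-p\alpha'}.\tag{9}$$

Let $S_\nu$ be a closed interval of length $\asymp1/s_\nu$ that contains the $1/s_\nu$-neighbourhood of the support of $\psi_\nu$. Put $w_\nu=1+|i|$. The intervals of a given frequency have bounded overlap. Cauchy–Schwarz across frequencies therefore gives, for every increasing homeomorphism $G$ and all $\gamma_\nu\ge0$,

$$\int\Big(\sum_\nu\gamma_\nu1_{G(S_\nu)}\Big)^2\lesssim\sum_\nu w_\nu^2\gamma_\nu^2\,|G(S_\nu)|.\tag{10}$$

Put $a_\nu=\alpha'-\eta$ if $s_\nu\ge1$, and $a_\nu=\alpha'+\eta$ otherwise. By (6), we can choose $\eta>0$ so small that $a_\nu>0$, $2\delta+a_\nu\le\Gamma$ and $2\delta/a_\nu\le\Gamma$. Dropping subscripts, define for each nonzero coefficient

$$d=(w|c|s^a)^{p/2},\qquad t=d^{2\delta}s^{-a},\qquad\text{so that }w|c|=dt.$$

By (9),

$$\sum_\nu d_\nu^2\lesssim N\sum_i(1+|i|)^p2^{-\eta p|i|}\lesssim N.\tag{11}$$

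Call $\nu$ *retained* if $t_\nu>1$, that is, if $s<d^{2\delta/a}$. Since $d\lesssim\sqrt N$, only finitely many indices are retained, and they occupy $O(\log N)$ frequencies.

**Step 2: Warps.** Let $G_0$ be the identity. Given $G_j$, assign to stage $j$ each retained and still unassigned $\nu$ with $|G_j(S_\nu)|\ge d_\nu$, and write $j(\nu)=j$. Taking the inner maximum over the retained indices that remain unassigned, set

$$q_{j+1}(v)=\max\Big\{1,\ \max_\nu\big(d_\nu-\operatorname{dist}(v,G_j(S_\nu))\big)\Big\}.$$

This function is 1-Lipschitz, and $\int(q_{j+1}-1)\le3\sum_\nu d_\nu^2\lesssim N$.

There is a smooth function $z_{j+1}$ with

$$q_{j+1}\le z_{j+1}\lesssim q_{j+1},\qquad|z_{j+1}^{(u)}|\lesssim q_{j+1}^{1-u}\quad(u\le r).$$

Indeed, take a multiple of the regularized distance from $(v,0)$ to the graph of $q_{j+1}$ (Stein, 1970, Chapter VI, Theorem 2). Define

$$H_{j+1}(v)=\int_0^vz_{j+1},\qquad G_{j+1}=H_{j+1}\circ G_j.$$

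Then $H_{j+1}'\ge1$, and the bounds on $H_{j+1}$ in (i) hold.

Suppose a retained $\nu$ is not assigned to stage $0$. Then $1/d<s<d^{2\delta/a}$, which forces $d>1$. In this range

$$s\le d^\Gamma,\qquad t\le d^\Gamma,\qquad ts\le d^\Gamma.\tag{12}$$

For the last bound, $ts=d^{2\delta}s^{1-a}$ is at most $d^{2\delta+a-1}$ if $a\ge1$, and at most $d^{2\delta/a}$ if $a<1$.

While $\nu$ is unassigned, each warp multiplies the length of its interval by at least $d$. The initial length is at least $1/s\ge d^{-\Gamma}$, so $j(\nu)\le\lceil\Gamma\rceil+1=k$. Define

$$U_j=\sum_{\nu:\,j(\nu)=j}c_\nu\,\psi_\nu\circ G_j^{-1}.$$

**Step 3: Smoothness.** Let $1\le j\le j(\nu)$ and $I=G_{j-1}(S_\nu)$. On $I$ we have $|I|<d_\nu\le q_j$. Hence $q_j$ varies there by a factor of at most two, and $|H_j^{(u)}|\lesssim q_j|I|^{1-u}$ for $1\le u\le r$.

After $I$ and $H_j(I)$ are rescaled to unit intervals, $H_j$ and its inverse therefore have bounded $C^r$ norms. The same holds for a composition of at most $k$ such maps. So for $j=j(\nu)$,

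$$|(\psi_\nu\circ G_j^{-1})^{(r)}|\lesssim s^{1/2}|G_j(S_\nu)|^{-r}.$$

By (10),

$$\int(U_j^{(r)})^2\lesssim\sum_{j(\nu)=j}d^2\,t^2s\,|G_j(S_\nu)|^{1-2r}.$$

We show that the factor multiplying $d^2$ is bounded.

- If $j\ge1$, it is at most $d^{2\Gamma+1-2r}\le1$, by (12) and $|G_j(S_\nu)|\ge d$.
- If $j=0$, it is of order $(ts^r)^2=(d^{2\delta}s^{r-a})^2$. When $d<1$, retention gives $s<1$, so this is bounded. When $d\ge1$, we have $s\lesssim1/d$, so it is $O(d^{2(2\delta+a-r)})=O(1)$.

Thus (11) gives $\int(U_j^{(r)})^2\lesssim N$.

For the supremum, a term with $j(\nu)\ge1$ has size $|c|s^{1/2}\le d^{1+\Gamma}\lesssim N^{(1+\Gamma)/2}$. A term with $j(\nu)=0$ has $1/N\le s\lesssim1$, so by (9) its size is $O(N^{\max(1/p,\alpha)})$. All these exponents are smaller than $\Gamma$, since $1/p=\delta+1/2$ and $2\delta<\alpha+\delta<\Gamma$. Summing over $O(\log N)$ frequencies completes (i).

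**Step 4: Stability.** For each $\nu$ with $j(\nu)\ge j\ge1$, put the 1-neighbourhood of $G_{j-1}(S_\nu)$ into $\mathcal I_j$, with tolerance $\tau_\nu=d_\nu^{-\Gamma}/k$. Its length lies in $[2,3d_\nu]$. Since $\Gamma\le\beta$, we have $|I|\tau_\nu^{-1/\beta}\lesssim d_\nu^2$. Together with (11), this proves (ii).

Take $v_0,\dots,v_k$ as in (iii), and put $y_j=G_j^{-1}(v_j)$. All warps have slope at least one, so

$$|H_j^{-1}(v_j)-v_{j-1}|\le|e_j|\le1,\qquad|y_j-y_{j-1}|\le|e_j|.$$

Let $j\le j(\nu)$. If either $y_{j-1}$ or $y_j$ lies in $S_\nu$, then $v_{j-1}$ is within distance $1$ of $G_{j-1}(S_\nu)$. In that case $|y_j-y_{j-1}|\le\tau_\nu$.

By (12), $k\tau_\nu\le1/s_\nu$. Suppose that $y$ or $y_{j(\nu)}$ lies in the support of $\psi_\nu$. Forward or backward induction then shows that $y_0,\dots,y_{j(\nu)}$ all lie in $S_\nu$, and that $|y_{j(\nu)}-y|\le d_\nu^{-\Gamma}$. If neither point lies in the support, $\psi_\nu$ vanishes at both. In all cases,

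$$|\psi_\nu(y_{j(\nu)})-\psi_\nu(y)|\lesssim s^{3/2}d^{-\Gamma}1_{S_\nu}(y).$$

Now $\sum_jU_j(v_j)=\sum_{\text{retained}}c_\nu\psi_\nu(y_{j(\nu)})$. So (iii) holds with

$$\mathcal E=C\sum_{t_\nu\le1}|c|s^{1/2}1_{S_\nu}+C\sum_{j(\nu)\ge1}|c|s^{3/2}d^{-\Gamma}1_{S_\nu}.$$

By (10), (11) and (12),

$$\int\mathcal E^2\lesssim\sum_{t_\nu\le1}d^2t^2+\sum_{j(\nu)\ge1}d^2(ts)^2d^{-2\Gamma}\lesssim N.\qquad∎$$

## Appendix E: Proof of Theorem 4.1

Let $W_K$ be the standard Gaussian element of $(\mathcal S_K,\|\cdot\|)$.

**Lemma E.1.** *Fix $c\in(0,1]$. Let $\Lambda\ge1$, and let finitely many intervals satisfy $|I|\ge1$ and $0<\tau_I\le1$. Put $V_K(v)=\Lambda^\beta W_K(v/\Lambda)$ on $[-\Lambda,\Lambda]$. Then, uniformly in $K$,*

$$-\log P\big(|V_K|\le c\text{ everywhere, and }|V_K|\le c\tau_I\text{ on each }I\big)\lesssim\Lambda+\sum_I|I|\tau_I^{-1/\beta}.$$

*Proof.* We may assume that each $I$ lies in $[-\Lambda,\Lambda]$. Let $W$ be the Gaussian process whose Cameron–Martin norm is (2). It is an $(r-1)$-fold integrated Brownian motion plus a Gaussian polynomial. It equals $W_K$ plus an independent centred Gaussian process. By Anderson's inequality, it suffices to treat $V(v)=\Lambda^\beta W(v/\Lambda)$.

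On an interval $I$, subtract from $V$ its Taylor polynomial of degree $r-1$ at the left endpoint. The remainder is an $(r-1)$-fold integrated Brownian motion. By the small-ball estimate of Chen and Li (2003) and scaling, for fixed $c'$ it stays below $c'\tau$ in absolute value with probability at least $\exp(-C|I|\tau^{-1/\beta})$.

Suppose in addition that $|V|\le c'\tau$ at $r$ equally spaced points of $I$. For small $c'$, polynomial interpolation then gives $|V|\le c\tau$ on $I$.

We combine these events by the Gaussian correlation inequality (Royen, 2014): the probability of an intersection of symmetric convex sets is at least the product of their probabilities. First take $I=[-\Lambda,\Lambda]$ and $\tau=1$. Each of the $r$ point conditions has probability $\gtrsim\Lambda^{-\beta}$, so $P(\|V\|_\infty\le c)\ge e^{-C\Lambda}$. Next intersect this event with the remainder events of all the given intervals.

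It remains to impose the point conditions of those intervals. Conditionally on a symmetric convex event on which $\|V\|_\infty\le1$, any value $V(v)$ has a symmetric log-concave law on $[-1,1]$. Imposing $|V(v)|\le c'\tau_I$ therefore keeps at least a fraction $c'\tau_I$ of the probability, and leaves the event symmetric and convex. Do this successively. The additional cost is $r\sum_I\log\{1/(c'\tau_I)\}\lesssim\sum_I\tau_I^{-1/\beta}$. ∎

We use two further standard facts.

- Every $\varphi\in H^r$ has an approximant $\varphi_K\in\mathcal S_K$ with $\|\varphi_K\|\lesssim\|\varphi\|$ and $\|\varphi_K-\varphi\|_\infty\lesssim K^{-\beta}\|\varphi\|$ (Schumaker, 2007, Chapter 6).
- For $\varphi\in\mathcal S_K$ and a symmetric Borel set $\mathcal C$,
$$P(\sigma W_K\in\varphi+\mathcal C)\ge e^{-\|\varphi\|^2/(2\sigma^2)}P(\sigma W_K\in\mathcal C)\tag{13}$$
(see van der Vaart and van Zanten, 2008).

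Choose a power of two $N$ with $N\le n^{1/(2\alpha+1)}<2N$, and apply Theorem 4.3. By part (i), there is $\Lambda=C_0N$ such that every sequence in part (iii) stays in $[-\Lambda,\Lambda]$. We construct a factorized $Q$, supported on admissible networks, with

$$\|f-f_0\|_2^2\lesssim N^{-2\alpha}\quad Q\text{-almost surely},\qquad\mathrm{KL}(Q\,\|\,\Pi)\lesssim N.\tag{14}$$

Theorem 3.1 then finishes the proof.

**Model (a): the target network.** Put $\omega=N^{-\Gamma-1}$, and take all scales equal to a power of two $\sigma\asymp\omega N^\beta$. Each hidden layer has two working neurons, a position $P_\ell$ and an accumulator $A_\ell$. Write $v_0=Nx$, $v_j=\Lambda P_{2j}$, $A_0=0$ and $H_{k+1}=0$. The target edges are those of the recursion

$$\begin{aligned}P_{2j+1}&=\omega H_{j+1}(v_j),&A_{2j+1}&=A_{2j}+\omega U_j(v_j)&&(0\le j\le k),\\P_{2j}&=P_{2j-1}/(\omega\Lambda),&A_{2j}&=A_{2j-1}&&(1\le j\le k).\end{aligned}$$

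Any later hidden layers copy the accumulator, and the output is $N^{-\alpha}A_{L-1}/\omega$. All other edges have target zero. Call an edge *long* if it reads $x$ or one of $P_2,P_4,\dots,P_{2k}$, and *short* otherwise.

**Long edges.** By Theorem 4.3(i), each long target has norm $O(\omega N^r)$. Since $K\ge N^2$, its spline approximant is within $O(\omega N^{1-r})$ of it. This is $o(\omega N^{-\Gamma/2})$, because $r-1>\Gamma/2$.

Require the random edge to lie within $\omega/4$ of the approximant everywhere. For the edge representing $H_j$, also require it to lie within $\omega\tau_I/4$ of the approximant when $v_{j-1}\in I\in\mathcal I_j$. We have $\omega^2N^{2r}/\sigma^2\asymp N$. So (13), Lemma E.1 and Theorem 4.3(ii) show that these requirements have probability at least $e^{-CN}$.

**Short edges.** Each short target is linear, with slope $O(N^{\Gamma+1})$. Its squared norm divided by $\sigma^2$ is $O(N^{4\Gamma+5-2r})=O(N)$.

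Require the random edge to lie within $\omega N^{-\Gamma}$ of its target on $[-C_1/N,C_1/N]$, where $C_1$ is a large constant. By (13) and Lemma E.1, this has probability at least $\exp\{-C(N+N^{\Gamma/\beta})\}\ge e^{-C'N}$.

**The resulting network.** Suppose all these requirements hold and $N$ is large. Induction over the layers gives the following three statements.

1. Every hidden neuron other than $P_2,\dots,P_{2k}$ is at most $C_1/N$ in absolute value. Indeed, accumulators are $O(\omega N^\Gamma)$, odd positions are $O(\omega N)$, and the remaining neurons are $O(\omega)$. So short edges are evaluated only where they are accurate.
2. The error $e_j=v_j-H_j(v_{j-1})$ is at most half of the applicable tolerance, plus $O(N^{-\Gamma})$ from short edges. All tolerances are $\gtrsim N^{-\Gamma/2}$, so the conditions of Theorem 4.3(iii) hold. In particular $|P_{2j}|\le1$, and the network is admissible.
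3. The output is $f(x)=N^{-\alpha}\{\sum_jU_j(v_j)+O(1)\}$.

Hence $|f(x)-f_0(x)|\le N^{-\alpha}\{\mathcal E(Nx)+C\}$ almost everywhere, which gives the first part of (14).

Let $Q$ fix the scales and condition each Gaussian edge on its own requirement. Then $Q$ is factorized. The number of edges is bounded, and the chosen scales have prior mass at least $N^{-C}$. Conditioning the prior on admissibility only increases the mass of admissible events. Therefore $\mathrm{KL}(Q\,\|\,\Pi)\lesssim N$.

**Model (b).** Here all edges are long. Write $v_0=Nx$ and $v_j=\Lambda h_j$. Use the targets $h_j=H_j(v_{j-1})/\Lambda$ and $u_j(h_j)=N^{-\alpha}U_j(v_j)$. Apply the argument for long edges with $\omega=1/\Lambda$ for the $\chi_j$ and $\omega=N^{-\alpha}$ for the $u_j$, choosing each scale of order $\omega N^\beta$. That argument needs only $r\ge\Gamma+1/2$, and it again gives (14). ∎
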